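# The Critical Dimension of Stein's Paradox for $\ell_p$-Constrained Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without a constraint, empirical risk minimization (ERM) for a Gaussian quadratic objective is inadmissible from dimension three on. Basu, Nguyen and Sun (2021) proved that a Euclidean ball constraint restores admissibility in every dimension, and conjectured that every compact constraint does. We settle the question for all $\ell_p$ balls with $1<p<\infty$ under isotropic noise. With $q=p/(p-1)$, ERM is inadmissible if and only if $q$ is not an even integer and the dimension exceeds $\min\{3q+2,\,2q+6\}$. The answer does not depend on the radius, the noise level or the sample size. Thus the conjecture fails even for identity covariance, the Euclidean ball belongs to a discrete family of exceptions, and every integer from six on is the first inadmissible dimension for some $p$. The dominating rule perturbs ERM by rapidly oscillating tangential moves, which Gaussian averaging turns into shrinkage. No improvement can be certified by the pointwise use of Stein's unbiased risk estimate.

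## 1 Introduction

### 1.1 Problem setup and outline

A learner observes independent vectors $\xi_1,\dots,\xi_n\sim N(\mu,\sigma^2I_d)$, where $\sigma$ is known and $\mu\in\mathbb R^d$ is arbitrary. It must choose a point $x$ of a given set $K$ so as to make $E[\frac12|x|^2-\xi\cdot x]$ small. ERM returns the projection of the sample mean onto $K$. A rule is *inadmissible* if another rule with values in $K$ has no larger expected excess risk at any $\mu$, and a smaller one at some $\mu$.

For $K=\mathbb R^d$, ERM is inadmissible exactly when $d\ge3$. This is Stein's paradox (Stein, 1956; James and Stein, 1961). Learning problems usually carry a norm constraint, and Basu et al. (2021) conjectured that any compact constraint removes the paradox in all dimensions. We study this for the standard family of norm constraints.

- *For which $p$ and $d$ can ERM over an $\ell_p$ ball be improved for all $\mu$ simultaneously?*

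There is a good reason to believe the conjecture. Shrinkage pulls distant observations inward, but the projection of a distant observation already lies on the boundary of $K$, where an inward move is costly. Only tangential moves are cheap. Nevertheless, the following holds.

- *Tangential moves can reproduce the effect of shrinkage unless $q=p/(p-1)$ is an even integer. Their benefit exceeds their cost exactly when $d>\min\{3q+2,2q+6\}$.*

The rest of this section reviews earlier work and lists the contributions. Section 2 describes the geometry of the projection and constructs the improved rule. Section 3 states the main theorem, Section 4 carries it over to regression, and Section 5 concludes. All proofs are in the Appendix.

### 1.2 Admissibility under constraints and related issues

Davarnia and Cornuéjols (2017) studied admissibility of solutions to stochastic programs. They showed that shrinkage helps for unconstrained quadratic objectives, and that no plug-in rule improves on ERM for a linear objective over a ball. Basu et al. (2021) proved admissibility among all rules in three cases: linear objectives over compact sets, the quadratic objective over boxes with $d\le4$, and the quadratic objective over Euclidean balls in every dimension. They offered the last result as evidence for their conjecture, and listed general compact convex constraints as an open problem. We know of no published result on admissibility in this problem for any finite $p\neq2$.

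A different literature assumes that $\mu\in K$. It includes the minimax theory for $\ell_p$ balls (Donoho and Johnstone, 1994) and the admissibility of least squares up to a universal constant (Chatterjee, 2014; Chen et al., 2017). Here the constraint binds only the learner, so a competitor must also do well when $\mu$ is far from $K$.

Our proofs use several classical ideas. Admissibility is obtained by the method of Blyth (1951), with slowly varying priors in the spirit of Brown and Hwang (1982). Viewing an improvement as a flow of finite energy goes back to Brown's (1971) link between admissibility and recurrence; see also Lyons (1983). The closest precedent for our dominating rule is Shao and Strawderman (1994), who improved the positive-part James–Stein estimator by perturbing it near the sphere where it is not analytic. In our problem a lack of analyticity is not enough: its effect must be accumulated over an unbounded region, and this produces the critical dimension.

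### 1.3 The model under study and main contributions

We take $K=\{x:\|x\|_p\le a\}$ with $1<p<\infty$ and $a>0$. The contributions are as follows.

1. Above the critical dimension, we construct a rule whose risk is strictly smaller than that of ERM at every $\mu$.
2. We prove admissibility in all remaining cases, including the case where $d$ equals the threshold.
3. We show that under isotropic noise the usual pointwise argument based on Stein's identity fails for every compact convex constraint.

## 2 ERM over an $\ell_p$ ball and its perturbation

### 2.1 Model

The loss is convex in the decision, and $K$ is convex. By the Rao–Blackwell theorem it suffices to consider non-randomized functions of the sample mean. Rescaling by $\sqrt n/\sigma$ changes only the radius and a constant factor in the loss. We therefore observe $Y\sim N(\mu,I_d)$ and use the excess risk
$$L(\mu,x)=\tfrac12|x-\mu|^2-\tfrac12\operatorname{dist}(\mu,K)^2,\qquad x\in K,$$
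where $|\cdot|$ is the Euclidean norm. Let $x(y)$ be the projection of $y$ onto $K$, and put $v(y)=y-x(y)$. For a measurable rule $\delta:\mathbb R^d\to K$, write
$$\mathcal D_\delta(\mu)=E_\mu\big[L(\mu,\delta(Y))-L(\mu,x(Y))\big].$$

We write $[s]^\alpha=\operatorname{sign}(s)|s|^\alpha$ and $\langle y\rangle=(1+|y|^2)^{1/2}$. The standard normal densities on $\mathbb R^d$ and $\mathbb R$ are $\phi$ and $\phi_1$. Constants $C,c>0$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $d,p,a$, on the order of a derivative, and on the quantities $\Omega,b,\kappa,N$ fixed below. They do not depend on $y$, on $\mu$, or on any other tuning parameter.

For $y\notin K$, the optimality conditions give a multiplier $\lambda>0$ with
$$v_j=\lambda[x_j]^{p-1},\qquad \|x\|_p=a,\qquad x_j=a\,[v_j]^{q-1}/\|v\|_q^{q-1}. \tag{2.1}$$
Since $v=y+O(1)$ and $|v_j|\le|y_j|$, we can fix $R_1\ge\max\{1,2a\sqrt d\}$ such that
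$$|v|\asymp\lambda\asymp|y|,\qquad |x_j|\le C(|y_j|/|y|)^{q-1}\qquad\text{for }|y|\ge R_1. \tag{2.2}$$

### 2.2 The projection near a coordinate hyperplane

The first lemma bounds the roughness of ERM.

**Lemma 2.1.** *Let $R=|y|\ge R_1$ and $y_i\ne0$. For $l\ge1$ and $j\ne i$,*
$$|\partial_i^lx_i|\le CR^{1-q}|y_i|^{q-1-l},\qquad |\partial_i^lx_j|\le CR^{-q}|y_i|^{q-l}.$$
*If $q$ is an even integer and $R_1$ is large enough, then $x$ is smooth on $\{|y|\ge R_1\}$ and $|\partial_i^lx|\le CR^{-l}$ there.*

The second lemma bounds the loss of $x(y)$ at a mean close to the normal ray through $y$. Put $\varpi(t)=|t|^{q-2}$ if $q<2$, and $\varpi(t)=(1+|t|)^{q-2}$ if $q\ge2$.

**Lemma 2.2.** *Let $|\alpha|\le1/2$, $|e|\le1$ and $\mu=y+\alpha v(y)+e$. Then $L(\mu,x(y))\le|e|^2/2$. If moreover $|y|\ge R_1$ and no coordinate of $y$ vanishes, then*
$$L(\mu,x(y))\le C|y|^{1-q}\sum_j\varpi(y_j)e_j^2 .$$

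For the rest of Section 2, assume that $d\ge3$ and that the following condition holds.

- *C1. $q$ is not an even integer.*

Write $y=(t,r\omega)$, where $t\in\mathbb R$, $r>0$ and $\omega$ is a unit vector in $\mathbb R^{d-1}$. Vectors of $\mathbb R^{d-1}$ are identified with vectors of $\mathbb R^d$ whose first coordinate is zero. Fix a closed spherical cap $\Omega$ of positive measure that lies in the open positive orthant of $\mathbb R^{d-1}$ and avoids the direction $(1,\dots,1)$.

Since $q\ne2$, the coordinatewise power $\omega^{q-1}$ is not parallel to $\omega$ for $\omega\in\Omega$. Let $\zeta(\omega)$ be the unit vector along its component orthogonal to $\omega$. For large $r$ and $|t|\le2$, define
$$\beta_1=\frac{v_1}{v\cdot\omega},\qquad\beta_2=\frac{v\cdot\zeta}{v\cdot\omega},\qquad T_1=\mathbf e_1-\beta_1\omega,\qquad T_2=\zeta-\beta_2\omega,$$
where $\mathbf e_1$ is the first basis vector. Both $T_1$ and $T_2$ are orthogonal to $v$, so they are tangent to $K$ at $x(y)$.

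Fix $0<\kappa<\min\{1,q-1\}$ and put
$$\ell=r^{-\kappa},\qquad\rho_1=r^{-q}\ell^{q-1},\qquad\rho_2=r^{-q-1}\ell^q .$$

**Lemma 2.3.** *The following statements hold as $r\to\infty$, uniformly in $\omega\in\Omega$ and in the stated ranges of $t$.*

*(i) For $\ell\le|t|\le2$, we have $r^{1-q}|t|^{q-2}=o(1)$, $|x_1|\asymp(|t|/r)^{q-1}$, $x_j\asymp1$ for $j\ge2$, and $|\beta_1|+|\beta_2|\le C/r$.*

*(ii) For $t=\ell s$ with $1\le|s|\le2$,*
$$\beta_1=a_1(r,\omega)s-c_1(\omega)\rho_1\big([s]^{q-1}+o(1)\big),\qquad \beta_2=a_2(r,\omega)+c_2(\omega)\rho_2\big(|s|^q+o(1)\big),$$
*where $a_1,a_2$ do not depend on $s$, and $c_1,c_2$ are continuous and positive.*

The non-polynomial terms in (ii) let a tangential field imitate a point mass directed inward.

**Lemma 2.4.** *Fix $N\ge1$ and $k\in\{1,2\}$. For all large $r$ and all $\omega\in\Omega$, there is a function $f(t)=f(t;r,\omega)$, jointly measurable and supported on $\ell\le|t|\le2\ell$, such that $|f|\le C/(\ell\rho_k)$ and*
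$$\int fT_k\,dt=-\omega,\qquad\int t^lfT_k\,dt=0\quad(1\le l<N).$$

**Remark 2.1.** *The field $fT_k$ consists of large tangential moves of opposite signs. Their directions differ slightly, so their sum has an inward component. The moment conditions make the field almost indistinguishable, after Gaussian averaging, from the vector $-\omega$ placed at $t=0$. For even $q$ the functions $[s]^{q-1}$ and $|s|^q$ are polynomials, and the construction breaks down.*

### 2.3 The improved rule

In addition to C1, assume one of the following conditions.

- *C2. $d>3q+2$.*
- *C3. $d>2q+6$.*

Under C2 take $k=1$ and $b_0=3q$. Otherwise take $k=2$ and $b_0=2q+4$. In both cases $b_0<d-2$. Choose $b$, then $\kappa$, then an integer $N$, so that
$$b_0<b<d-2,\qquad(3q+2)\kappa\le b-b_0,\qquad\kappa(N-q)\ge q+4. \tag{2.3}$$
Define
$$g(r)=(r^{d-2-b}-1)_+\,r^{2-d},\qquad h(r)=(d-2-b)\,r^{-b-1}\mathbf 1\{r>1\}.$$
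Then $(r^{d-2}g)'=r^{d-2}h$ and $g\le r^{-b}$.

The first-order effect on the risk of a tangential perturbation $A$ will be
$$\mathcal L_\mu(A)=\int A(y)\cdot(y-\mu)\,\phi(y-\mu)\,dy .$$
We use the same notation for vector measures. Our ideal perturbation is the following measure on $\{\omega\in\Omega\}$, where $y'=r\omega$ and $\delta_0$ is the unit mass at zero:
$$W=-g(r)\,\omega\;\delta_0(dt)\,dy'+\tfrac14\operatorname{sign}(t)(2-|t|)_+\,h(r)\,\mathbf e_1\,dy .$$
It flows inward along the hyperplane $t=0$ and is absorbed on the two sides.

Let $\mathcal C=\{y:|t|<2,\ \omega\in\Omega\}$, let $\mathcal G$ be the group of signed permutation matrices, and put
$$S(\mu)=\frac14\int_{\mathcal C}h(r)\phi(y-\mu)\,dy,\qquad\bar S(\mu)=\sum_{U\in\mathcal G}S(U\mu).$$

**Lemma 2.5.** *We have $\mathcal L_\mu(W)=-S(\mu)$. Moreover, there is $c_0>0$ such that, for all $\mu$,*
$$\bar S(\mu)\ge c\,e^{-(1/2-c_0)|\mu|^2},\qquad\int_{\mathcal C}h(r)\Big(1+\frac{|\mu|}r\Big)\phi(y-\mu)\,dy\le C\bar S(\mu). \tag{2.4}$$

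The measure $W$ is not a feasible perturbation. For a large $R_0$, split it into $W_{\rm in}$ on $\{r<R_0\}$ and $W_{\rm out}$ on $\{r\ge R_0\}$. The bounded part can be imitated from the interior of $K$, where all directions are feasible.

**Lemma 2.6.** *For every $R_0$ and $\eta>0$, there is a smooth field $A_0$ with compact support in the interior of $K$ such that $|\mathcal L_\mu(A_0)-\mathcal L_\mu(W_{\rm in})|\le\eta\bar S(\mu)$ for all $\mu$.*

We imitate $W_{\rm out}$ by the tangential field
$$A(y)=g(r)f(t;r,\omega)\,T_k+\tfrac14\operatorname{sign}(t)(2-|t|)\,h(r)\,T_1 \tag{2.5}$$
on $\{r\ge R_0,\ \omega\in\Omega,\ \ell\le|t|\le2\}$, with $A=0$ elsewhere. For small $\varepsilon>0$, set
$$\delta(y)=\begin{cases}y+\varepsilon A_0(y),&y\in K,\\[2pt] a\,\dfrac{x(y)+\varepsilon A(y)}{\|x(y)+\varepsilon A(y)\|_p},&y\notin K,\end{cases}\qquad\quad\bar\delta(y)=\frac1{|\mathcal G|}\sum_{U\in\mathcal G}U^{-1}\delta(Uy). \tag{2.6}$$

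## 3 The critical dimension and key conditions

**Theorem 3.1.** *Let $1<p<\infty$, $q=p/(p-1)$, $a>0$ and $d\ge1$.*

*(1) Suppose that $q$ is not an even integer and $d>\min\{3q+2,2q+6\}$. Then ERM is inadmissible. For suitable $R_0$, $\eta$ and $\varepsilon$, the rule $\bar\delta$ takes values in $K$ and*
$$\mathcal D_{\bar\delta}(\mu)\le-\frac{\varepsilon}{2|\mathcal G|}\,\bar S(\mu)<0\qquad\text{for every }\mu\in\mathbb R^d .$$

*(2) In all other cases ERM is admissible.*

Table 1 gives some values.

**Table 1.** The first dimension in which ERM is inadmissible.

| $p$ | $>4$ | $4$ | $3$ | $2$ | $3/2$ | $4/3$ | $5/4$ | $6/5$ | $11/10$ |
|---|---|---|---|---|---|---|---|---|---|
| $q$ | $<4/3$ | $4/3$ | $3/2$ | $2$ | $3$ | $4$ | $5$ | $6$ | $11$ |
| dimension | 6 | 7 | 7 | none | 12 | none | 17 | none | 29 |

**Remark 3.1.** *(i) The case $p=2$ is due to Basu et al. (2021). It is an isolated case: for $d\ge9$, ERM is inadmissible for every other finite $p>7/4$.*

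*(ii) The threshold increases continuously from $5$ to infinity with $q$. Hence every integer from six on is the first inadmissible dimension for some $p$.*

*(iii) The two terms of the threshold come from different mechanisms. As $y$ crosses a coordinate hyperplane, the normal vector turns non-smoothly both across the hyperplane, which gives C2, and within it, which gives C3. The first effect decides when $q<4$ and the second when $q>4$.*

For a Lipschitz rule $\delta=x+w$, Stein's identity (Stein, 1981) gives $\mathcal D_\delta(\mu)=E_\mu\widehat{\mathcal D}(Y)$, where
$$\widehat{\mathcal D}=\tfrac12|w|^2-v\cdot w+\operatorname{div}w .$$
Domination is usually proved by showing that $\widehat{\mathcal D}\le0$. That is impossible here.

**Proposition 3.2.** *For any compact convex $K$ and any Lipschitz rule $\delta$ other than the projection, $\widehat{\mathcal D}>0$ on a set of positive measure.*

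The gain in Theorem 3.1 therefore appears only after averaging over the noise.

## 4 Extension to misspecified regression

Let $Z\sim N(z_0,\sigma^2I_n)$, where $z_0\in\mathbb R^n$ is arbitrary, and let the $n\times d$ design satisfy $X^TX=nI_d$. Judge a coefficient vector $\beta\in K$ by its excess prediction error $|X\beta-z_0|^2-\min_{\beta'\in K}|X\beta'-z_0|^2$.

**Corollary 4.1.** *The least squares estimator under the constraint $\|\beta\|_p\le a$ is inadmissible if and only if $q$ is not an even integer and $d>\min\{3q+2,2q+6\}$.*

## 5 Conclusions and future works

A compact constraint need not remove Stein's paradox, even when the noise is isotropic. For $\ell_p$ balls it postpones the paradox to an explicit dimension, and removes it only when the dual norm is smooth away from the origin.

The dominating rule serves to prove inadmissibility. Its guaranteed gain is very small, and we make no claim about its practical value. We have not treated the polyhedral endpoints $p=1,\infty$. Natural next questions are the size of the best uniform improvement, and the critical dimension for Schatten norms and group norms.

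## Appendix

### A.1 Proofs of the lemmas

*Proof of Lemma 2.1.* By symmetry, assume that $y\ge0$. A coordinate with $y_j=0$ has $x_j=0$ as $y_i$ varies, and can be dropped. For the others put
$$w_j=x_j^p,\qquad\theta_j=1-x_j/y_j\in[0,1],\qquad\tau_j=\frac1{1+(p-2)\theta_j},\qquad D=y_i\partial_i .$$
The implicit function theorem applies to the system $y_j=x_j+\lambda x_j^{p-1}$, $\sum_jw_j=a^p$. Logarithmic differentiation gives
$$D\log x_j=\tau_j\big(\mathbf 1_{i=j}-\theta_jD\log\lambda\big),\qquad D\log\lambda=\frac{\tau_iw_i}{\sum_j\tau_j\theta_jw_j}.$$
Also $Dw_j=p\,w_jD\log x_j$ and $D\theta_j=(1-\theta_j)(\mathbf 1_{i=j}-D\log x_j)$.

The largest coordinate of $y$ has $w_j\ge a^p/d$ and $\theta_j\ge1/2$. Hence $(w,\theta)$ solves an autonomous system whose right side is smooth on the compact set
$$\Big\{0\le w_j\le a^p,\quad0\le\theta_j\le1,\quad\textstyle\sum_j\theta_jw_j\ge a^p/(2d)\Big\}.$$
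By induction on $l\ge1$, both $D^lx_i/x_i$ and $D^lx_j/(w_ix_j)$, for $j\ne i$, are smooth functions of $(w,\theta)$. They are therefore bounded. The operator $y_i^l\partial_i^l$ is a linear combination of $D,\dots,D^l$. By (2.2), $x_i\le C(y_i/R)^{q-1}$ and $w_i\le C(y_i/R)^q$. This proves the first two bounds.

If $q$ is even, the map $J(u)=a\,u^{q-1}/\|u\|_q^{q-1}$ is smooth on $\mathbb R^d\setminus\{0\}$. Regard $R$ as a fixed scale. By (2.1), $u=v/R$ solves $u+J(u)/R=y/R$, and $x=J(u)$. For large $R$, the inverse function theorem bounds each derivative of $u$ with respect to $y/R$, uniformly in $R$. $\square$

*Proof of Lemma 2.2.* Let $\Psi(y)=\max_{z\in K}(y\cdot z-|z|^2/2)$, whose gradient is the 1-Lipschitz map $x(y)$. The point $\tilde y=y+\alpha v$ has the same projection $x$ as $y$. Therefore
$$L(\mu,x)=\Psi(\tilde y+e)-\Psi(\tilde y)-e\cdot x\le|e|^2/2 .$$

Now let $|y|\ge R_1$. The multiplier of $\tilde y$ is $\tilde\lambda=(1+\alpha)\lambda\asymp|y|$, and $|\tilde y_j|\asymp|y_j|$. Put $\psi(t)=\max_s(ts-s^2/2-\tilde\lambda|s|^p/p)$. Lagrangian relaxation gives
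$$\Psi(\tilde y+e)\le\sum_j\psi(\tilde y_j+e_j)+\tilde\lambda a^p/p,$$
with equality at $e=0$, and $\psi'(\tilde y_j)=x_j$. Consequently,
$$L(\mu,x)\le\sum_je_j^2\int_0^1\psi''(\tilde y_j+\theta e_j)\,d\theta .$$
The number $s=\psi'(t)$ solves $s+\tilde\lambda[s]^{p-1}=t$. So, for $t\ne0$,
$$\psi''(t)=\frac1{1+(p-1)\tilde\lambda|s|^{p-2}}\le C\,\frac st\le C\tilde\lambda^{1-q}|t|^{q-2}.$$

It remains to note that $\int_0^1|t+\theta z|^{q-2}d\theta\le C\varpi(t)$ for $|z|\le1$. This is clear if $q\ge2$ or $|z|\le|t|/2$. Otherwise the integral is at most $C|z|^{q-2}\le C|t|^{q-2}$. $\square$

*Proof of Lemma 2.3.* On $\ell\le|t|\le2$ we have $r^{1-q}|t|^{q-2}\le Cr^{1-q+\kappa}\to0$. By (2.2), $x_1=o(|t|)$, so $v_1=t(1+o(1))$. Since $v=y+O(1)$, formula (2.1) gives
$$x_1=a\|\omega\|_q^{1-q}\,r^{1-q}[t]^{q-1}(1+o(1)), \tag{A.1}$$
and the other claims in (i) follow in the same way.

For (ii), put $u=(v_2,\dots,v_d)/r$ and $z=|v_1/r|^q=(|t|/r)^q(1+o(1))$. Then $u=\omega+O(1/r)$, and (2.1) reads
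$$u+r^{-1}a\,u^{q-1}\big(\|u\|_q^q+z\big)^{-1/p}=\omega .$$
By the implicit function theorem, $u$ is a smooth function of $(\omega,1/r,z)$ near $\Omega\times\{0\}\times\{0\}$. Let $u^0=\omega+O(1/r)$ be its value at $z=0$, which does not depend on $t$. Differentiating the equation in $z$ gives
$$u=u^0+\frac zr\Big(\frac ap\|\omega\|_q^{1-2q}\,\omega^{q-1}+o(1)\Big).$$

Now $\beta_2=(u\cdot\zeta)/(u\cdot\omega)$, and the gradient of this ratio at $u=\omega$ is $\zeta$. This gives the second expansion, with $c_2=(a/p)\|\omega\|_q^{1-2q}\,\zeta\cdot\omega^{q-1}>0$. Similarly,
$$\beta_1=\frac{t-x_1}{r\,u\cdot\omega}=\frac t{r\,u^0\cdot\omega}-\frac{x_1}r(1+o(1))+O(r^{-q-2}\ell^{q+1}).$$
By (A.1), this is the first expansion, with $c_1=a\|\omega\|_q^{1-q}$. $\square$

*Proof of Lemma 2.4.* Let $I=\{1\le|s|\le2\}$. Put $\Theta(s)=[s]^{q-1}$ if $k=1$, and $\Theta(s)=|s|^q$ if $k=2$. By Lemma 2.3, on $I$ we can write $\beta_k=P+\tilde\rho\,\Theta_{r,\omega}$. Here $P$ is a polynomial in $s$ of degree at most one, $|\tilde\rho|\asymp\rho_k$, and $\Theta_{r,\omega}\to\Theta$ uniformly.

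The functions $s^l$ $(0\le l\le N)$ and $s^l\Theta$ $(0\le l<N)$ are linearly independent on $I$. To see this, suppose that $P_1+P_2\Theta=0$ on $I$ for polynomials $P_1,P_2$.

- If $q$ is not an integer, then $\Theta$ is not a rational function on $[1,2]$. Hence $P_2=0$, and so $P_1=0$.
- If $q$ is odd, then $\Theta=\operatorname{sign}(s)s^j$ for an integer $j$. Hence both $P_1+s^jP_2$ and $P_1-s^jP_2$ vanish identically.

For large $r$, the Gram matrix in $L^2(I)$ of the functions $s^l$ and $s^l\Theta_{r,\omega}$ therefore has a uniformly bounded inverse. So a uniformly bounded linear combination $f_0$ of them, measurable in $(r,\omega)$, satisfies
$$\int_Is^lf_0\,ds=0\quad(0\le l\le N),\qquad\int_Is^l\Theta_{r,\omega}f_0\,ds=\mathbf 1_{l=0}\quad(0\le l<N).$$
Extend $f_0$ by zero and take $f(t)=f_0(t/\ell)/(\ell\tilde\rho)$. For $0\le l<N$ we get $\int t^lf\,dt=0$ and $\int t^l\beta_kf\,dt=\mathbf 1_{l=0}$. The definition of $T_k$ now gives the claim. $\square$

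*Proof of Lemma 2.5.* Write $\phi_\mu(y)=\phi(y-\mu)$, so that $\mathcal L_\mu(W)=-\int\nabla\phi_\mu\cdot dW$. Integration by parts in $r$ shows that the first part of $W$ contributes $-\int_{\omega\in\Omega}h(r)\phi_\mu(0,y')\,dy'$. For the second part,
$$-\frac14\int_{-2}^2\operatorname{sign}(t)(2-|t|)\,\partial_t\phi_\mu\,dt=\phi_\mu(0,y')-\frac14\int_{-2}^2\phi_\mu\,dt .$$
The two contributions add up to $-S(\mu)$.

Let $c_*=d^{-1/2}\min_{\omega\in\Omega}\min_j\omega_j>0$, the inner minimum being over the $d-1$ coordinates of $\omega$. Choose $U\in\mathcal G$ so that $U\mu$ has nonnegative coordinates, the second being the largest. Then $\omega\cdot U\mu\ge c_*|\mu|$ on $\Omega$. For $y\in\mathcal C$ with $1\le r-c_*|\mu|\le2$,
$$|y-U\mu|^2\le(1-c_*^2)|\mu|^2+C\langle\mu\rangle .$$
Restricting the integral $S(U\mu)$ to these $y$ gives the first bound in (2.4), with $c_0=c_*^2/4$.

In the second bound, the region $r\ge c_0|\mu|/2$ contributes at most $CS(\mu)$. On the rest of $\mathcal C$,
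$$\phi(y-\mu)\le e^{-|\mu|^2/2+|y||\mu|}\le e^{-(1-c_0)|\mu|^2/2+2|\mu|},$$
and the other factors integrate to at most a polynomial in $|\mu|$. By the first bound, this part is also at most $C\bar S(\mu)$. $\square$

*Proof of Lemma 2.6.* Let $\mathcal B$ be the Banach space of continuous complex functions of $\mu$ with finite norm $\sup_\mu|u(\mu)|e^{(1/2-c_0)|\mu|^2}$. For each $j$, the map
$$\Phi_j:\ y\longmapsto\big[\mu\mapsto(y_j-\mu_j)\phi(y-\mu)\big]$$
extends to an entire map from $\mathbb C^d$ to $\mathcal B$, because $e^{-c_0|\mu|^2}$ dominates every factor $e^{C|\mu|}$. Its Taylor series at zero therefore converges in $\mathcal B$, uniformly on bounded sets.

The measure $W_{\rm in}$ is finite and has bounded support. Hence $\mu\mapsto\mathcal L_\mu(W_{\rm in})$ is a limit in $\mathcal B$ of finite real linear combinations of derivatives $\partial^\alpha\Phi_j(0)$. Each such derivative is the limit in $\mathcal B$ of $\int\Phi_j(y)(-\partial)^\alpha\chi_s(y)\,dy$, where $\chi_s$ is a smooth mollifier whose support shrinks to the origin. The origin is interior to $K$. The first bound in (2.4) converts approximation in $\mathcal B$ into the stated inequality. $\square$

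### A.2 Proof of Theorem 3.1(1)

*Step 1: feasibility and the second-order cost.* Take $R_0\ge3$ so large that Lemmas 2.3 and 2.4 apply, $2\ell\le1$, and the region in (2.5) misses $K$. On that region put $Q=\sum_j|x_j|^{p-2}A_j^2$. Since $(q-1)(p-2)=2-q$, Lemma 2.3(i) gives
$$rQ\asymp r^{q-1}|t|^{2-q}A_1^2+r\sum_{j\ge2}A_j^2,\qquad|A|^2\le CrQ .$$
The terms of (2.5) contribute to $rQ$ as follows.

- If $k=1$, then $|gf|\le Cr^{q-b}\ell^{-q}$, and the last $d-1$ coordinates of $T_1$ are $O(1/r)$. The first term contributes at most $Cr^{3q-1-2b}\ell^{2-3q}$.
- If $k=2$, then $|gf|\le Cr^{q+1-b}\ell^{-q-1}$, and the first coordinate of $T_2$ is zero. The first term contributes at most $Cr^{2q+3-2b}\ell^{-2q-2}$.
- The second term contributes at most $Cr^{q-3-2b}\ell^{-q}$.

By (2.3), in both cases
$$rQ\le Cr^{b_0-1-2b}\ell^{-3q-2}\le Ch(r). \tag{A.2}$$
It follows that $A_j^2/x_j^2\le Q/|x_j|^p\le Cr^{-b-2}(r/\ell)^q\le C$ for every $j$. For small $\varepsilon$ we thus have $|\varepsilon A_j|\le|x_j|/2$, and also $y+\varepsilon A_0(y)\in K$ for $y\in K$. So $\delta$ and $\bar\delta$ take values in $K$.

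Since $\sum_j[x_j]^{p-1}A_j=v\cdot A/\lambda=0$, Taylor's formula gives $\|x+\varepsilon A\|_p^p=a^p+O(\varepsilon^2Q)$. Hence $\delta=x+\varepsilon A+O(\varepsilon^2Q)$. Now use the identity
$$L(\mu,\delta)-L(\mu,x)=(\delta-x)\cdot(y-\mu)-(\delta-x)\cdot v+\tfrac12|\delta-x|^2 .$$
On the region in (2.5), the right side is at most $\varepsilon A\cdot(y-\mu)+C\varepsilon^2Q\,(r+|\mu|)$. On $K$ it equals $\varepsilon A_0\cdot(y-\mu)+\varepsilon^2|A_0|^2/2$. Elsewhere it is zero. By (A.2) and (2.4),
$$\mathcal D_\delta(\mu)\le\varepsilon\mathcal L_\mu(A)+\varepsilon\mathcal L_\mu(A_0)+C'\varepsilon^2\bar S(\mu), \tag{A.3}$$
where $C'$ may depend on $A_0$, but not on $\mu$ or $\varepsilon$.

*Step 2: comparison of $A$ with $W_{\rm out}$.* For $|t|\le1$, $u\in\mathbb R$ and fixed $l$, we have
$$\langle t-u\rangle^l\phi_1(t-u)\le C\int_{-2}^2\phi_1(s-u)\,ds. \tag{A.4}$$
For $|u|\le3$ this follows by compactness. For $u>3$ it follows from $\phi_1(s-u)\ge e^{(2u-3)/4}\phi_1(t-u)$ on $3/2\le s\le2$. The case $u<-3$ is symmetric.

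The difference $\mathcal L_\mu(A)-\mathcal L_\mu(W_{\rm out})$ has three parts.

(a) The point mass $-g\omega\,\delta_0(dt)$ has been replaced by $gfT_k\,dt$. Fix $(r,\omega)$ and expand $(y-\mu)\phi(y-\mu)$ about $t=0$ to order $N-1$. By Lemma 2.4, the Taylor polynomial contributes equally to both. The $N$-th derivative in $t$ is at most $C(r+|\mu|)\langle t-\mu_1\rangle^{N+1}\phi(y-\mu)$. By (A.4), the error is at most
$$Cg\,\rho_k^{-1}\ell^N(r+|\mu|)\int_{-2}^2\phi(y-\mu)\,dt\le Cr^{q+3}\ell^{N-q}\,h(r)\Big(1+\frac{|\mu|}r\Big)\int_{-2}^2\phi(y-\mu)\,dt .$$
By (2.3), $r^{q+3}\ell^{N-q}\le1/R_0$. By (2.4), the total error is at most $C\bar S(\mu)/R_0$.

(b) The second part of $W$ has been deleted on $|t|<\ell$. For fixed $(r,\omega)$, the error is at most $h(r)\int_{-\ell}^{\ell}|t-\mu_1|\phi(y-\mu)\,dt$. By (A.4), the total is at most $CR_0^{-\kappa}S(\mu)$.

(c) In the second part, $\mathbf e_1$ has been replaced by $\mathbf e_1-\beta_1\omega$. Since $|\beta_1|\le C/r$, the error is at most
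$$\frac C{R_0}\int_{\mathcal C\cap\{r\ge R_0\}}h(r)\,|r-\omega\cdot\mu|\,\phi(y-\mu)\,dy .$$
For fixed $(t,\omega)$, the density $\phi(y-\mu)$ is proportional to $\phi_1(r-\omega\cdot\mu)$. We have $|u|\phi_1(u)\le C\{\phi_1(u-1)+\phi_1(u+1)\}$, and a unit shift of $r\ge3$ changes $r^{d-2}h(r)$ by a bounded factor. So the error is at most $CS(\mu)/R_0$.

*Step 3: conclusion.* Combining (A.3), Step 2, and Lemmas 2.5 and 2.6, we obtain
$$\mathcal D_\delta(\mu)\le-\varepsilon S(\mu)+\varepsilon\big(CR_0^{-\kappa}+\eta+C'\varepsilon\big)\bar S(\mu).$$
Choose $R_0$, then $\eta$, then $\varepsilon$, so that the bracket is at most $1/(2|\mathcal G|)$. The problem and $\bar S$ are invariant under $\mathcal G$, and the loss is convex. Therefore
$$\mathcal D_{\bar\delta}(\mu)\le\frac1{|\mathcal G|}\sum_{U\in\mathcal G}\mathcal D_\delta(U\mu)\le-\frac{\varepsilon}{2|\mathcal G|}\bar S(\mu).\qquad\square$$

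### A.3 Proof of Theorem 3.1(2)

*Step 1: Blyth's criterion.* Let $\pi\ge0$ satisfy $\int\langle\mu\rangle\pi(\mu)\,d\mu<\infty$, and put $m=\pi*\phi$. The posterior mean is $y+\nabla\log m(y)$. The difference $L(\mu,z)-L(\mu,x)$ is affine in $\mu$, and $L\ge0$. Hence every rule $\delta$ satisfies
$$-\int\mathcal D_\delta\,\pi\,d\mu\le\Delta(\pi):=\int m(y)\,L\big(y+\nabla\log m(y),\,x(y)\big)\,dy .$$
Suppose that $\pi\to1$ pointwise and $\Delta(\pi)\to0$ along some sequence. If $\mathcal D_\delta\le0$, then Fatou's lemma gives $\mathcal D_\delta=0$ almost everywhere. Since $\delta$ is bounded, $\mathcal D_\delta$ is continuous, so it vanishes identically. It therefore suffices to construct such a sequence.

*Step 2: the priors.* For $0<\nu\le1$ and $H\ge1$, put
$$F(s)=(1+s)^{-\nu}(1+s/H^2)^{-d},\qquad M(y)=F(|v(y)|^2/2),$$
$$\gamma(y)=\nu+\min\{1,\langle y\rangle^2/H^2\},\qquad G(y)=M(y)\gamma(y)\langle y\rangle^{-2}.$$
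Then $\nabla M=F'(|v|^2/2)\,v$ and $M\asymp\langle y\rangle^{-2\nu}(1+\langle y\rangle^2/H^2)^{-d}$. Direct differentiation gives
$$|F^{(l)}(s)|\le CG(y)\langle y\rangle^{2-2l}\qquad\text{for }l\ge1,\ s\ge0\text{ and }1+s\asymp\langle y\rangle^2. \tag{A.5}$$
Call a positive function $u$ *moderate* if $u(y+z)\le C\langle z\rangle^Cu(y)$. The functions $M$ and $G$ are moderate, uniformly in $\nu$ and $H$. So are all fixed powers of $\langle y\rangle$ and $\langle y_i\rangle$.

In this proof, let $N$ be an integer larger than $2q+d+2$. Choose $\chi\in C_c^\infty(\mathbb R)$ such that $\Lambda=\chi*\phi_1$ has integral one and vanishing moments of orders $1,\dots,N-1$. This is possible because the conditions form a triangular system in the moments of $\chi$. Put
$$\pi=M*\chi^{\otimes d},\qquad\text{so that}\qquad m=M*\Lambda^{\otimes d}.$$

We let $\nu\to0$ with $H=\exp(\nu^{-2})$. Since $|\nabla\log M|\le C\gamma/\langle y\rangle\le C(\nu+1/H)$, the ratio $\pi/M$ tends to one uniformly. Hence, for small $\nu$, the function $\pi$ is positive and has a finite first moment, and $m\asymp M$. Also $\pi\to1$ pointwise.

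*Step 3: $\nabla m$ is close to $\nabla M$.* We claim that
$$|\partial_jm-\partial_jM|(y)\le CG(y)\sum_i\langle y\rangle^{\mathbf 1_{i=j}-q}\langle y_i\rangle^{q+1-N}. \tag{A.6}$$
For even $q$ we claim the bound $CG(y)\langle y\rangle^{1-N}$ instead.

Let $\Lambda_i$ denote convolution with $\Lambda$ in the $i$-th variable. Then
$$\Lambda_1\cdots\Lambda_d-\mathrm{Id}=\sum_i\Lambda_1\cdots\Lambda_{i-1}(\Lambda_i-\mathrm{Id}).$$
Convolution with $\Lambda$ preserves moderate bounds up to a constant. So it suffices to bound $(\Lambda_i-\mathrm{Id})\partial_jM$ by the $i$-th term of (A.6). For $|y|\le2R_1$ this follows from $|\nabla M|\le CG\langle y\rangle$.

Now fix $y$ with $R=|y|>2R_1$. Let $t=y_i$, and let $y(s)$ be $y$ with its $i$-th coordinate replaced by $s$. Put $u(s)=\partial_jM(y(s))$, $G=G(y)$ and $B=GR^{\mathbf 1_{i=j}-q}$. Since $\Lambda$ reproduces polynomials of degree below $N$, it suffices to find such a polynomial $P$ with
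$$|u(t+z)-P(z)|\le CB\langle t\rangle^{q+1-N}\langle z\rangle^C\qquad\text{for all }z\in\mathbb R. \tag{A.7}$$
The coefficients of our $P$ will be $O(GR)$. For $|z|>R/8$, (A.7) then follows from moderation, because a power of $\langle z\rangle$ absorbs any power of $R$. So let $|z|\le R/8$. Note that $GR^{1-N}\le CB\langle t\rangle^{q+1-N}$.

Suppose first that $|t|\ge R/4$ or that $q$ is even. On $|s-t|\le R/8$, Lemma 2.1 gives $|\partial_i^lx|\le CR^{-l}$. By (A.5), $|u^{(l)}|\le CGR^{1-l}$ there. The Taylor polynomial of $u$ at $t$ has error at most $CGR^{1-N}|z|^N$. This proves (A.7) in this case, and also the claim for even $q$.

Suppose next that $|t|<R/4$. We work on $|s|\le R/2$, where $R_1\le|y(s)|\asymp R$. Put
$$E(s)=\tfrac12|v(y(s))|^2,\qquad E_0(s)=E(0)+\tfrac12s^2,\qquad I(s)=E_0(s)-E(s)=\int_0^sx_i(y(s'))\,ds',$$
$$V(s)=y_j(s)-x_j(y(0)),\qquad\xi(s)=x_j(y(s))-x_j(y(0)).$$
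Then $u=u_0+u_1$, where
$$u_0=F'(E_0)V,\qquad u_1=-F'(E)\,\xi-IV\int_0^1F''(E_0-\theta I)\,d\theta .$$
By (A.5), $|u_0^{(l)}|\le CGR^{1-l}$. By (2.2) and Lemma 2.1, for $l\ge0$ and $s\ne0$,
$$|I^{(l)}|\le CR^{1-q}|s|^{q-l},\qquad|\xi^{(l)}|\le CR^{\mathbf 1_{i=j}-q}|s|^{q-\mathbf 1_{i=j}-l}.$$
Also $E_0-\theta I\asymp R^2$ for $0\le\theta\le1$. Its $l$-th derivative is $O(R^2|s|^{-l})$, and $V^{(l)}=O(R|s|^{-l})$. The chain and product rules, with (A.5), now give
$$|u_1(s)|\le CB\langle s\rangle^q,\qquad|u_1^{(l)}(s)|\le CB|s|^{q-l}\quad\text{for }|s|\ge1 .$$

Let $P$ be the Taylor polynomial of $u_0$ at $t$, plus that of $u_1$ if $|t|\ge2$. The error from $u_0$ is at most $CGR^{1-N}|z|^N$. If $|t|\ge2$ and $|z|\le|t|/2$, the error from $u_1$ is at most $CB|t|^{q-N}|z|^N$. In the remaining cases $\langle t\rangle\le C\langle z\rangle$, and both $u_1(t+z)$ and its contribution to $P(z)$ are at most $CB\langle z\rangle^C$. This proves (A.7), and hence (A.6).

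*Step 4: the Bayes gap.* Write
$$\nabla\log m=\alpha v+e,\qquad\alpha=\frac{F'(|v|^2/2)}m,\qquad e=\frac{\nabla m-\nabla M}m .$$
Both $|\alpha|$ and $|e|$ are at most $C\gamma/\langle y\rangle\le C(\nu+1/H)$. So Lemma 2.2 applies for small $\nu$. Its first bound shows that the region $|y|\le R_1$ contributes $o(1)$ to $\Delta(\pi)$.

Consider a shell $R\le|y|\le2R$ with $R\ge R_1$. There $M\gamma^2\asymp\Gamma(R)$, where
$$\Gamma(R)=R^{-2\nu}(1+R^2/H^2)^{-d}\big(\nu+\min\{1,R^2/H^2\}\big)^2 .$$
By Lemma 2.2 and (A.6), the integrand of $\Delta(\pi)$ is, almost everywhere on the shell, at most
$$C\,\Gamma(R)\,R^{-3-q}\sum_{i,j}R^{2\cdot\mathbf 1_{i=j}-2q}\,\varpi(y_j)\,\langle y_i\rangle^{2(q+1-N)}.$$
The integral of $\varpi(y_j)\langle y_i\rangle^{2(q+1-N)}$ over the shell is $O(R^{d-1})$ if $i=j$. It is $O(R^{q-1}R^{d-2})$ if $i\ne j$. The shell therefore contributes at most
$$C\,\Gamma(R)\big(R^{\,d-3q-2}+R^{\,d-2q-6}\big).$$
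This is at most $C\Gamma(R)$ when $d\le\min\{3q+2,2q+6\}$. For even $q$ and any $d$, the first bound of Lemma 2.2 gives a contribution of at most $C\Gamma(R)R^{d-2-2N}\le C\Gamma(R)$.

Finally, sum over $R=2^lR_1$, $l\ge0$:
$$\sum_R\Gamma(R)\le2\nu^2\sum_RR^{-2\nu}+2\sum_RR^{-2\nu}\min\{(R/H)^4,(H/R)^{2d}\}\le C\big(\nu+H^{-2\nu}\big).$$
Since $H^{-2\nu}=e^{-2/\nu}$, we conclude that $\Delta(\pi)\to0$. $\square$

### A.4 Proofs of Proposition 3.2 and Corollary 4.1

*Proof of Proposition 3.2.* The function $e^{-|v|^2/2}$ has Gaussian tails, and its gradient is $-v\,e^{-|v|^2/2}$. Integration by parts gives
$$\int\widehat{\mathcal D}\,e^{-|v|^2/2}\,dy=\frac12\int|w|^2e^{-|v|^2/2}\,dy>0.\qquad\square$$

*Proof of Corollary 4.1.* Put $\mu=X^Tz_0/n$ and $Y=X^TZ/n\sim N(\mu,\sigma^2I_d/n)$. The excess prediction error is $2nL(\mu,\beta)$, and the constrained least squares estimator is the projection of $Y$ onto $K$. After rescaling, Theorem 3.1(1) gives the inadmissibility claim.

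Conversely, suppose that some estimator dominates, strictly at $z_0^*$. The residual $Z-XY$ is independent of $Y$, and its law depends only on $z_0-X\mu$. Hold this vector at its value for $z_0^*$, and let $\mu$ vary. The estimator is then a randomized rule based on $Y$ that dominates ERM. Averaging over the randomization gives a dominating rule with values in $K$. By Theorem 3.1(2), this requires both stated conditions. $\square$
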